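# HOW FAR NEAR-GLS ROLLOUT GUARANTEES EXTEND: DIMENSION-FREE BOUNDS FOR LINEAR VIRTUAL-TRANSITION TD AT FINITE GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual-transition temporal-difference (TD) learning fits a dynamics model by coupling the residuals of paired examples. Consider linear dynamics, a fixed design, and a reversible pairing whose weighting is within relative error $\eta$ of the inverse error covariance. The first-order rollout mean squared error (MSE) of TD is then known to be within a factor $1/(1-\eta^2)$ of oracle generalized least squares (GLS). We bound the corresponding factor for exact $H$-step rollouts at arbitrary noise levels. For Gaussian target errors with separable covariance, its worst case over all dynamics and all state dimensions lies between

$$\Big(\frac{1+\eta^2}{1-\eta^2}\Big)^H\quad\text{and}\quad\Big(\frac{1+2\eta^2}{1-\eta^2}\Big)^H,$$

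up to polynomial factors in $H$. The lower base is exact when the output covariance has rank $o(H)$. The comparison with supervised least squares can also reverse: exactly matched TD can have smaller coefficient variance in every direction and yet $\Omega(H)$ times larger rollout MSE. The upper bounds follow from a dimension-free inequality for iterated Laplacians of matrix powers. Neither Gaussianity nor separability can be dropped, even at $H=3$.

## 1 INTRODUCTION

A learned dynamics model is estimated from one-step targets and then applied repeatedly. Its statistical efficiency is usually measured through the covariance of its coefficients, although its rollout error is a high-degree polynomial in the coefficient error.

Anonymous (2026) connects these quantities for virtual-transition TD. That paper bounds the coefficient covariance of TD by $1/(1-\eta^2)$ times that of GLS and transfers the bound to linearized rollouts. It reaches exact rollouts through a limit in which the system and horizon are fixed and the noise tends to zero.

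We ask what guarantee holds without this limit. A covariance bound need not yield any dimension-free answer. For independent standard normal $x_i$, multiplying all variances by $\kappa>1$ increases the second moment of $\sum_{i\le N}(x_i^2-1)$ by a factor proportional to $N$. The question is whether a rollout can contain such a cancellation. We obtain three results in the fixed-design linear model with separable Gaussian errors.

First, we give a lower bound of $\frac1{9\sqrt H}\big(\frac{1+\eta^2}{1-\eta^2}\big)^H$ on the worst-case ratio of TD risk to GLS risk. The examples use the default cross-trajectory pairing and exchangeable errors of Anonymous (2026).

Second, we prove upper bounds that are uniform in the noise level, the state dimension, and the dynamics. They match the exponential rate of the lower bound when the output covariance has rank $o(H)$. For unrestricted rank, they match it within a factor $3/2$.

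Third, we show that the small-noise restriction in the comparison with supervised learning is necessary. Exactly matched TD can lose to supervised least squares by a factor linear in $H$. For bounded output rank, this loss is at most polynomial in $H$.

## 2 BACKGROUND AND RELATED WORK

**TD and generalized least squares.** Pan et al. (2025) recast supervised regression as policy evaluation and identify when the TD solution equals GLS. Anonymous (2026) treats approximate matching with a matrix Kantorovich inequality. Its Theorem 4.2 and Corollary 4.3 are the closest results to ours, and our designs use the extremal vector from its Theorem B.5.

**Multistep prediction with estimated coefficients.** Yamamoto (1976) and Baillie (1979) derive asymptotic prediction errors for autoregressions, and Hoque et al. (1988) give exact errors for scalar first-order models. Somalwar et al. (2025; 2026) compare single-step and multistep predictors in the large-sample limit. We know of no earlier comparison of exact rollout risks that is uniform in both noise level and dimension.

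**Gaussian matrices and tensor ranks.** Sommers & Khoruzhenko (2009) and Forrester & Rains (2009) show that Schur polynomials of real Gaussian matrices have mean zero unless all parts of the partition are even. Together with the hook expansion of power sums, this underlies Lemma A.2, for which we give a direct proof. Ranks of tensor flattenings are a standard tool in algebraic complexity (Nisan & Wigderson, 1997). The Gaussian identities we use are classical (Janson, 1997).

## 3 VIRTUAL-TRANSITION TD FOR LINEAR DYNAMICS

**Assumption 3.1** (Gaussian fixed-design dynamics). The matrix $X\in\mathbb R^{n\times q}$ is fixed and has full column rank, and

$$Y=XA_\star^\top+E,\qquad \operatorname{vec}(E)\sim\mathcal N(0,\Omega\otimes C),\qquad C\succ0,\quad\Omega\succeq0 .$$

Here $C$ is the covariance across examples and $\Omega$ is the covariance across outputs.

Let $P$ be a fixed stochastic matrix that is reversible with respect to a full-support distribution $d$. Put $D=\operatorname{diag}(d)$ and $S_P=D(I-\gamma P)$, where $\gamma\in[0,1)$. The TD, supervised (SL), and GLS estimators are

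$$\widehat A_\nu^\top=L_\nu Y,\qquad L_\nu=(X^\top S_\nu X)^{-1}X^\top S_\nu,\qquad \nu\in\{P,\mathrm{SL},\mathrm{GLS}\},$$

with $S_{\rm SL}=D$ and $S_{\rm GLS}=C^{-1}$. Write $V_\nu=L_\nu CL_\nu^\top$. If $\Omega=UU^\top$ with $U\in\mathbb R^{q\times r}$, and $G\in\mathbb R^{r\times q}$ has independent standard normal entries, then

$$\widehat A_\nu-A_\star\overset{d}{=}UGV_\nu^{1/2}.\tag{1}$$

For $\eta\in[0,1)$, call an instance *$\eta$-matched* if $(1-\eta)cC^{-1}\preceq S_P\preceq(1+\eta)cC^{-1}$ for some $c>0$. Throughout, $\kappa=1/(1-\eta^2)$ and $\epsilon=\kappa-1$. For such instances, Proposition A.1 and the proof of Theorem 4.2 in Anonymous (2026) give

$$V_{\rm GLS}\preceq V_P\preceq\kappa V_{\rm GLS},\qquad V_{\rm GLS}\preceq V_{\rm SL}.\tag{2}$$

For an initial state $z_0$, the exact rollout risk is

$$R_{H,\nu}\overset{\rm def}{=}\mathbb E\big\|\widehat A_\nu^Hz_0-A_\star^Hz_0\big\|_2^2 .$$

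For $1\le r\le\infty$, let $F_r(H,\eta)$ be the smallest $F$ such that $R_{H,P}\le F\,R_{H,\rm GLS}$ for every $z_0$ and every $\eta$-matched instance with $\operatorname{rank}\Omega\le r$. The dimensions $n,q$, the dynamics, and the scale of $\Omega$ are unrestricted. For finite $r$, put

$$N_m=\binom{r+m-1}{m},\qquad N_*=N_{\lfloor H/2\rfloor}.$$

## 4 EXACT ROLLOUT RISK

### 4.1 The cost of imperfect matching

**Theorem 4.1** (Worst-case rollout factor). *Under Assumption 3.1, for all $H\ge1$, $\eta\in[0,1)$, and $1\le r\le\infty$,*

$$\frac1{9\sqrt H}\Big(\frac{1+\eta^2}{1-\eta^2}\Big)^H\le F_r(H,\eta)\le 6H^{5/2}\Big(\frac{1+2\eta^2}{1-\eta^2}\Big)^H.\tag{3}$$

*For finite $r$, also*

$$F_r(H,\eta)\le 3H^{3/2}N_*\Big(\frac{1+\eta^2}{1-\eta^2}\Big)^H.\tag{4}$$

**Corollary 4.2** (Exponent and critical mismatch). *For fixed $\eta$ and $r=o(H)$,*

$$\lim_{H\to\infty}\frac1H\log F_r(H,\eta)=\log\frac{1+\eta^2}{1-\eta^2}.$$

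*For any $r$, including $r=\infty$, the sequence $F_r(H,\eta_H)$ is bounded by a polynomial in $H$ if and only if $\eta_H^2=O(\log H/H)$.*

Taking $A_\star=0$ and $V_P=\kappa V_{\rm GLS}$ already gives the factor $\kappa^H$, so some exponential loss is expected. Theorem 4.1 shows that cancellations between polynomial degrees roughly double this exponent for small $\eta$, and that no increase in dimension can more than triple it. For example, $\eta=0.2$ allows a first-order loss of $4.2\%$, while the worst exact factor exceeds $7\times10^4$ at $H=200$.

At a fixed horizon, the loss remains quadratic near exact matching.

**Theorem 4.3** (Uniform stability near exact matching). *Every $\eta$-matched instance of Assumption 3.1 satisfies*

$$\kappa^{-3H^{3/2}}R_{H,\rm GLS}\le R_{H,P}\le\kappa^{3H^{3/2}}R_{H,\rm GLS}.$$

The upper bounds use the pairing only through (2). They are proved for each scalar observable of the rollout, with an arbitrary reference value. They therefore also cover positive-semidefinite quadratic losses, sums over horizons up to $H$, and independent random initial states.

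### 4.2 Comparison with supervised least squares

Corollary 4.3 of Anonymous (2026) shows that a strict first-order advantage over SL persists at sufficiently small noise. At finite noise the advantage can reverse.

**Theorem 4.4** (Risk reversal). *For every $\rho\in(0,1)$ and $H\ge9$, there is an exactly matched instance of Assumption 3.1, with $\operatorname{rank}\Omega=1$ and $\|A_\star\|_2<1$, and an initial state such that*

$$V_P=V_{\rm GLS}=(1-\rho^2)V_{\rm SL}\qquad\text{but}\qquad R_{H,P}\ge\frac{\rho^4(1-\rho^2)}{12}\,H\,R_{H,\rm SL}>0.$$

*Conversely, for every $H\ge1$, every instance with $\operatorname{rank}\Omega\le r$ satisfies*

$$R_{H,\rm GLS}\le\min\big\{6H^{5/2}3^H,\ 3H^{3/2}N_*^2\big\}\,R_{H,\rm SL}.\tag{5}$$

Thus, for bounded output rank, additional coefficient noise can raise the risk exponentially in $H$, but can lower it only polynomially.

### 4.3 A dimension-free inequality for matrix powers

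Call

$$f(G)=u^\top(A+UGW)^Hz-c,\qquad G\in\mathbb R^{r\times q},$$

a *rollout polynomial*. Here $A,W\in\mathbb R^{q\times q}$, $U\in\mathbb R^{q\times r}$, $u,z\in\mathbb R^q$, and $c\in\mathbb R$ are arbitrary. Let $\mathcal L=\sum_{i,y}\partial^2/\partial G_{iy}^2$. All tensor norms are Frobenius norms.

**Proposition 4.5** (Iterated Laplacians). *Every rollout polynomial satisfies, for all $G$ and $m\ge0$,*

$$|\mathcal L^mf(G)|\le\Lambda_m\|\nabla^{2m}f(G)\|,\qquad \Lambda_m^2=\min\{4H^24^m,\ 2HN_m\}.$$

*For $m=1$, the inequality also holds with constant $\sqrt{2H}$.*

For a general polynomial, the constant at $m=1$ is $\sqrt{rq}$. For a rollout polynomial, $\mathcal L^mf$ is determined by derivatives along rank-one matrices $ab^\top$. Fixing either $a$ or $b$ then leaves a tensor whose flattenings have rank at most $2H$. Appendix A turns these two facts into the proposition and the upper bounds.

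## 5 EXTREMAL SYSTEMS

### 5.1 A realization lemma

We use $q$ blocks of two examples, uniform sampling, and

$$P=I_q\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad C=I_q\otimes C_\rho,\qquad C_\rho=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.\tag{6}$$

This is the same-time cross-trajectory model of Anonymous (2026, Appendix A.4) with two trajectories. For $\delta=(\delta_0,\dots,\delta_H)$, define polynomials $w_t(\delta)$ by

$$\sum_{t\ge0}w_ts^t=\Big(1-\sum_{j=1}^H\delta_js^j\Big)^{-1}.$$

**Lemma 5.1** (Realization). *Let $q=H+1$, let $\gamma,\eta\in[0,1)$, and set $\rho=(\gamma+\eta)/(1+\gamma\eta)$. Let $f$ be a linear combination of $\delta_0w_0,\dots,\delta_0w_{H-1}$, and let $\delta\sim\mathcal N(0,V)$ with $V\succeq0$.*

*There is a sequence of $\eta$-matched instances of the form (6) with $\operatorname{rank}\Omega=1$, $\|A_\star\|_2<1$, and $V_P=\kappa V_{\rm GLS}$. After division by a common positive factor, their risks satisfy*

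$$R_{H,\rm GLS}\to\mathbb Ef(\delta)^2,\qquad R_{H,P}\to\mathbb Ef(\sqrt\kappa\,\delta)^2 .$$

*Proof.* **The design.** Let $v_\pm=(1,\pm1)^\top/\sqrt2$. Each block of $C^{1/2}S_PC^{1/2}$ has eigenvalues proportional to $(1\pm\rho)(1\mp\gamma)$ on $v_\pm$. By the choice of $\rho$, the block is proportional to the matrix $B$ with eigenvalues $1\pm\eta$. The instance is therefore $\eta$-matched.

Put $v=\sqrt{(1-\eta)/2}\,v_++\sqrt{(1+\eta)/2}\,v_-$. Then $v^\top Bv=v^\top B^2v=1-\eta^2$. Hence $Bv/(v^\top Bv)=v+\sqrt\epsilon\,v_\perp$ for a unit vector $v_\perp\perp v$. For invertible $\Gamma$, the design $X=\Gamma^{-1}\otimes C_\rho^{1/2}v$ gives

$$L_{\rm GLS}=\Gamma\otimes v^\top C_\rho^{-1/2},\qquad L_P=\Gamma\otimes(v+\sqrt\epsilon\,v_\perp)^\top C_\rho^{-1/2}.\tag{7}$$

Thus $V_{\rm GLS}=\Gamma\Gamma^\top$ and $V_P=\kappa\Gamma\Gamma^\top$. Choose $\Gamma_0$ with $\Gamma_0\Gamma_0^\top=V$, and take $\Gamma=\Gamma_0+tI$ for small $t>0$.

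**The dynamics.** Index the coordinates by $0,\dots,H$. Set $Ae_0=Ae_H=0$ and $Ae_j=e_{j+1}$ for $1\le j<H$. Take $z_0=e_0$ and $\Omega=e_1e_1^\top$. The true rollout is zero, and the coefficient error has the form $e_1\delta^\top$. Induction on the number of steps gives

$$(A+e_1\delta^\top)^Hz_0=\delta_0\sum_{j=1}^Hw_{H-j}\,e_j .$$

So $f$ is the inner product of the rollout error with a fixed vector $u$.

**The norm.** Put $K=(uu^\top+tI)^{1/2}$. Replace $(A,z_0,\Omega,\Gamma)$ by $(KAK^{-1},Kz_0,K\Omega K,K^{-1}\Gamma)$. This multiplies the rollout error by $K$, and letting $t\downarrow0$ gives the stated limits. Finally, replacing $(A,\Omega)$ by $(\theta A,\theta^2\Omega)$ multiplies both risks by $\theta^{2H}$. A small $\theta$ makes the dynamics a strict contraction. ∎

### 5.2 The lower bounds

Write $c_m=\binom{2m}{m}4^{-m}$. We use the standard estimates

$$\sum_{m\le H/2}c_m\le\sqrt{H+1}\le\sqrt{2H},\qquad c_m\ge\frac1{\sqrt{2H}}\quad(m\le H/2).\tag{8}$$

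**Proof of the lower bound in Theorem 4.1.** Take $\delta_0=\delta_1=x\sim\mathcal N(0,1)$, with the other coordinates zero. Then $\delta_0w_t=x^{t+1}$. Lemma 5.1 therefore realizes $f=\mathrm{He}_H-\mathrm{He}_H(0)$, where $\mathrm{He}_H$ is the monic Hermite polynomial. Since $\mathrm{He}_H(0)^2\le H!/2$, we have $\mathbb Ef(x)^2\le\frac32H!$.

Use $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$ and $\mathbb E\,\mathrm{He}_{2m}(\sqrt\kappa x)=(2m-1)!!\,\epsilon^m$ in the Hermite expansion of $f(\sqrt\kappa x)$. This gives

$$\operatorname{Var}f(\sqrt\kappa x)=H!\sum_{2m<H}c_m\binom H{2m}\epsilon^{2m}\kappa^{H-2m}.$$

Without the weights $c_m$, the sum over $2m\le H$ equals $\frac12[(\kappa+\epsilon)^H+1]$. When $H$ is even, the omitted term is $\epsilon^H\le\frac14(\kappa+\epsilon)^H$. By (8), the limiting risk ratio is at least $(\kappa+\epsilon)^H/(6\sqrt{2H})$. Since $\kappa+\epsilon=(1+\eta^2)/(1-\eta^2)$ and $6\sqrt2<9$, the bound follows. ∎

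**Proof of the example in Theorem 4.4.** Put $l=\lfloor(H-3)/6\rfloor$ and $b=3l+1$. Take $\delta_0=x$ and $\delta_{b+j}=\delta_{b-j}=y_j$ for $1\le j\le l$, with the other coordinates zero.

The series $\sum_{j\ge1}\delta_js^j$ has exponents between $2l+1$ and $4l+1$. Among its powers, only the square contributes to $s^{2b}$, so $w_{2b}=2\|y\|_2^2$. Since $2b\le H-1$, Lemma 5.1 realizes

$$f=x\Big(1-\frac{\|y\|_2^2}{l+2}\Big).$$

Apply the lemma with $\gamma=0$ and $\eta=\rho$, taking $x,y_1,\dots,y_l$ independent with variance $1-\rho^2$. The TD estimator in the lemma is then SL, under which these variables have variance one. On the same data, the discount $\gamma=\rho$ is exactly matched and gives GLS.

Under SL, $\mathbb Ef^2=2/(l+2)$. Under GLS, the factor in parentheses has mean at least $\rho^2$, so $\mathbb Ef^2\ge(1-\rho^2)\rho^4$. The claim follows from $l+2>H/6$. ∎

### 5.3 Both distributional assumptions are needed

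**Proposition 5.2** (Failure at horizon three). *Fix $\eta\in(0,1)$ and $H=3$.*

*(a) If $E$ is only required to be centered with covariance $\Omega\otimes C$, no finite factor bounds $R_{3,P}$ by $R_{3,\rm GLS}$ over $\eta$-matched instances. This holds already for $q=4$ and for errors that are linear images of independent signs.*

*(b) For each $q\ge3$, there are $A_\star$, $z_0$, and a centered Gaussian coefficient error $\Delta$ with nonseparable covariance, such that replacing $\Delta$ by $\sqrt\kappa\,\Delta$ multiplies the rollout risk by at least $(q-2)\epsilon^2/2$.*

*Proof.* (a) In the proof of Lemma 5.1, take $\Gamma_0=(e_0+e_1)e_0^\top$ and

$$E=(I\otimes C_\rho^{1/2})(\xi\otimes v+\xi'\otimes v_\perp)e_1^\top,$$

where $\xi,\xi'$ are independent vectors of independent uniform signs. Transform $E$ with the state coordinates. By (7), in the limit $\delta_0=\delta_1=x$, where $x=\xi_0$ for GLS and $x=\xi_0+\sqrt\epsilon\,\xi_0'$ for TD. With $f=x^3-x$, the normalized GLS risk tends to zero and the TD risk has a positive limit.

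(b) Let $l=q-2$ and index the coordinates by $0,\dots,l+1$. Take $A=e_{l+1}e_{l+1}^\top$, $z_0=e_0$, and

$$\Delta=x_0\sum_{i=1}^{l+1}e_ie_0^\top+\sum_{i=1}^lx_ie_ie_i^\top,$$

with independent standard normal $x_i$. The three-step error is $x_0(0,x_1^2,\dots,x_l^2,1)^\top$. The change of coordinates in Lemma 5.1 isolates $f=x_0\sum_{i\le l}(x_i^2-1)$. Its second moment is $2l$ under $\Delta$ and at least $\kappa l^2\epsilon^2$ under $\sqrt\kappa\,\Delta$. ∎

## 6 CONCLUSION

With separable Gaussian errors, the near-GLS guarantee for linear virtual-transition TD extends to exact rollouts at every noise level and in every dimension. For small $\eta$, its worst-case factor is $\exp(\Theta(\eta^2H))$ up to polynomial factors in $H$. An advantage over supervised least squares in coefficient covariance does not extend in the same way.

**Limitations and future directions.** Two gaps remain. For unrestricted output rank, (3) determines the exponential rate only within a factor $3/2$. The largest reversal lies between orders $H$ and $H^{3/2}$ for rank one, and between linear and exponential order in general. The lower bounds use specially constructed systems of dimension $H+1$ and make no claim about typical PDE data. Nonlinear models and noisy inputs are not covered.

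## A PROOFS OF THE UPPER BOUNDS

Sections A.1 and A.2 prove Proposition 4.5. Sections A.3 and A.4 deduce the risk comparisons. We repeatedly use that rollout polynomials are closed under substitutions $G\mapsto G_0+GW'$.

### A.1 Derivatives of a rollout

Let $\mathcal A=\mathbb R[s,\tau]/(s^{H+1},\tau^2)$, and let $\ell:\mathcal A\to\mathbb R$ extract the coefficient of $s^H\tau$. We apply $\ell$ entrywise to tensors and extend it complex-linearly when needed. The ideal $s\mathcal A$ has dimension $2H$. Consequently,

$$\operatorname{rank}\big[\ell(\alpha_i\beta_j)\big]_{i,j}\le2H\qquad\text{whenever }\alpha_i\in s\mathcal A,\ \beta_j\in\mathcal A.\tag{9}$$

**Lemma A.1** (Trace representation). *For every rollout polynomial, there is $M\in(s\mathcal A)^{q\times r}$ such that*

$$f(G)=f(0)+\sum_{k=1}^H\frac1k\,\ell\big(\operatorname{tr}(MG)^k\big).\tag{10}$$

*The translate $f(G_0+\cdot)$ has the same representation with $M_{G_0}=M(I-G_0M)^{-1}$. Moreover, for $k\ge1$,*

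$$\nabla^kf(0)[a_1b_1^\top,\dots,a_kb_k^\top]=\sum_{\sigma\text{ a }k\text{-cycle}}\ell\Big(\prod_{i=1}^kb_i^\top Ma_{\sigma(i)}\Big).\tag{11}$$

*Proof.* If the entries of $Z$ have zero constant term in $\mathcal A$, then $-\log\det(I-Z)=\sum_k\operatorname{tr}(Z^k)/k$, and this sum is finite. For $Z=sB+\tau zu^\top$, its coefficient of $s^H\tau$ is $u^\top B^Hz$.

Put $B=A+UGW$ and $M=sW(I-sA-\tau zu^\top)^{-1}U$. Then

$$\det(I-sB-\tau zu^\top)=\det(I-sA-\tau zu^\top)\det(I-MG).$$

Taking logarithms proves (10). Factoring $I-MG_0$ out of $I-M(G_0+G)$ gives the translation formula. Polarizing (10) gives (11). ∎

Fix $k=2m\ge2$. Let $T\in\operatorname{Sym}^k\mathbb R^r\otimes\operatorname{Sym}^k\mathbb R^q$ be obtained from $\nabla^kf(0)$ by symmetrizing the row indices and the column indices separately. This operation is an orthogonal projection, so $\|T\|\le\|\nabla^kf(0)\|$. By (11),

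$$\Phi(a,b)\overset{\rm def}{=}\langle T,a^{\otimes k}\otimes b^{\otimes k}\rangle=(k-1)!\,\ell\big((b^\top Ma)^k\big).\tag{12}$$

The pairing is bilinear, also for complex arguments. Let $\operatorname{Tr}T$ contract the row indices in pairs and the column indices in pairs. For independent standard real Gaussian vectors $g,h$, Wick's formula gives

$$\mathbb E\Phi(g,h)=(k-1)!!^2\operatorname{Tr}T.\tag{13}$$

**Lemma A.2** (Reduction to rank-one directions). *Every rollout polynomial satisfies $\mathcal L^mf(0)=\operatorname{Tr}T$.*

*Proof.* Define $\mathcal L_{ij}=\sum_y\partial_{iy}\partial_{jy}$ and $Q=M^\top M$. For the six cycles $\sigma$ on four letters, the sets $\{\sigma(1),\sigma(2)\}$ are

$$\{2,3\},\ \{1,4\},\ \{2,4\},\ \{1,3\},\ \{3,4\},\ \{3,4\}.$$

Each partition into two pairs thus occurs twice. Equation (11) gives

$$\mathcal L_{ij}\mathcal L_{i'j'}f(0)=2\,\ell\big(Q_{ij}Q_{i'j'}+Q_{ii'}Q_{jj'}+Q_{ij'}Q_{ji'}\big),$$

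which is symmetric in all four indices. By translation, this symmetry holds at every point. The operators commute, so $\mathcal L_{i_1i_2}\cdots\mathcal L_{i_{k-1}i_k}f$ is symmetric in all $k$ indices.

Averaging the $k$th derivative in direction $gh^\top$ over $h$ gives

$$\mathbb E_h\Phi(g,h)=(k-1)!!\Big(\sum_{i,j}g_ig_j\mathcal L_{ij}\Big)^mf(0).$$

Averaging over $g$ produces $(k-1)!!$ pairings. By the symmetry, each contributes $(\sum_i\mathcal L_{ii})^mf(0)=\mathcal L^mf(0)$. Comparison with (13) finishes the proof. ∎

### A.2 Tensors with low-rank slices

A *flattening* of a tensor arranges it as a matrix by dividing its indices into two nonempty groups. For $T$ as above, its *slices* are the symmetric tensors $T_a$ and $T^b$ defined by

$$\Phi(a,b)=\langle T_a,b^{\otimes k}\rangle=\langle T^b,a^{\otimes k}\rangle,\qquad a\in\mathbb C^r,\ b\in\mathbb C^q .$$

**Lemma A.3** (Trace bounds). *Let $k=2m$ and $\lambda\ge1$, and let $T\in\operatorname{Sym}^k\mathbb R^r\otimes\operatorname{Sym}^k\mathbb R^q$ be arbitrary.*

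*(a) If the $m\,|\,m$ flattening of every $T_a$ has rank at most $\lambda$, then $|\operatorname{Tr}T|^2\le\lambda N_m\|T\|^2$.*

*(b) If every flattening of every $T_a$ and $T^b$ has rank at most $\lambda$, then $|\operatorname{Tr}T|^2\le\lambda^24^m\|T\|^2$.*

*Proof.* Let $S$ be a complex symmetric tensor of order $k$, put $p(x)=\langle S,x^{\otimes k}\rangle$, and let $\operatorname{tr}^jS$ contract $j$ pairs of indices. Let $\zeta,\zeta'$ denote independent standard complex Gaussian vectors. Wick's formula gives

$$\mathbb E|p(\zeta)|^2=k!\,\|S\|^2,\qquad \mathbb Ep(g)=(k-1)!!\operatorname{tr}^mS .$$

It also expresses $\mathbb E|p(g)|^2$ as a sum of $(2k-1)!!$ terms, each of the form $\|\operatorname{tr}^jS\|^2$.

Every square matrix satisfies $|\operatorname{tr}B|^2\le\operatorname{rank}(B)\|B\|^2$. Fixing $k-2j$ indices of $S$ leaves a submatrix of its $j\,|\,(k-j)$ flattening. If that flattening has rank at most $\lambda$, summing over the fixed indices gives $\|\operatorname{tr}^jS\|^2\le\lambda\|S\|^2$.

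For (a), let $\Theta$ be the result of contracting all column indices of $T$ in pairs. Then

$$k!\,\|\Theta\|^2=\mathbb E|\operatorname{tr}^mT_\zeta|^2\le\lambda\,\mathbb E\|T_\zeta\|^2=\lambda\,k!\,\|T\|^2 .$$

The $m\,|\,m$ flattening of $\Theta$ has rank at most $\dim\operatorname{Sym}^m\mathbb R^r=N_m$. Hence $|\operatorname{Tr}T|^2=|\operatorname{tr}^m\Theta|^2\le N_m\|\Theta\|^2$, which proves (a).

For (b), every slice satisfies

$$|\mathbb Ep(g)|^2\le\lambda\frac{(k-1)!!^2}{k!}\,\mathbb E|p(\zeta)|^2,\qquad \mathbb E|p(g)|^2\le\lambda\frac{(2k-1)!!}{k!}\,\mathbb E|p(\zeta)|^2 .$$

Apply the first inequality in the second argument of $\Phi$, with $g$ fixed. Then apply the second inequality in the first argument, with $\zeta$ fixed:

$$\begin{aligned}
|\mathbb E\Phi(g,h)|^2&\le\mathbb E_g|\mathbb E_h\Phi(g,h)|^2\\
&\le\lambda\frac{(k-1)!!^2}{k!}\,\mathbb E|\Phi(g,\zeta)|^2\\
&\le\lambda^2\frac{(k-1)!!^2(2k-1)!!}{k!^2}\,\mathbb E|\Phi(\zeta',\zeta)|^2\\
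&=\lambda^2(k-1)!!^2(2k-1)!!\,\|T\|^2 .
\end{aligned}$$

Now use (13) and

$$\frac{(2k-1)!!}{(k-1)!!^2}=\prod_{i=1}^m\frac{(4i-3)(4i-1)}{(2i-1)^2}\le4^m.\qquad ∎$$

**Proof of Proposition 4.5.** The case $m=0$ is immediate, and by translation we may take $G=0$. By (12), the slices are constant multiples of $\ell((Ma)^{\otimes k})$ and $\ell((M^\top b)^{\otimes k})$. All their flattenings have rank at most $2H$ by (9). Lemmas A.2 and A.3 give the stated $\Lambda_m$.

For $m=1$, equation (11) gives $\partial_{iy}\partial_{i'y'}f(0)=\ell(M_{y'i}M_{yi'})$. Arrange these entries as a matrix with row index $(y',i)$ and column index $(y,i')$. This matrix has rank at most $2H$, trace $\mathcal Lf(0)$, and norm $\|\nabla^2f(0)\|$. ∎

### A.3 From Laplacians to rollout risk

By (1), each risk is a sum of second moments of rollout polynomials, one for each state coordinate. It suffices to treat one coordinate.

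From now on $G$ is standard Gaussian, and $\|\phi\|_{L^2}^2=\mathbb E\phi(G)^2$. For a polynomial $\phi$, the Hermite expansion and the heat identity read

$$\|\phi\|_{L^2}^2=\sum_{j\ge0}\frac{\|\mathbb E\nabla^j\phi(G)\|^2}{j!},\qquad \mathbb E\phi(G_0+G)=e^{\mathcal L/2}\phi(G_0).\tag{14}$$

Applying the first identity to the derivatives of a polynomial $f$ of degree at most $H$ gives

$$\mathbb E\|\nabla^kf(G)\|^2\le\frac{H!}{(H-k)!}\,\|f\|_{L^2}^2,\qquad k\le H.\tag{15}$$

For $0\preceq J\preceq I_q$, put $\mathcal L_J=\sum_{i,y,y'}J_{yy'}\partial_{iy}\partial_{iy'}$. Apply Proposition 4.5 to $G\mapsto f(G_0+GJ^{1/2})$. Since $J^{1/2}$ is a contraction, $|\mathcal L_J^mf(G_0)|\le\Lambda_m\|\nabla^{2m}f(G_0)\|$. Combining this with (15) yields

$$\frac{\|\mathcal L_J^mf\|_{L^2}}{2^mm!}\le\Lambda_m\sqrt{c_m\binom H{2m}}\ \|f\|_{L^2}.\tag{16}$$

**Proof of the upper bounds in Theorem 4.1.** By (2), $V_P=V_{\rm GLS}^{1/2}(I+\epsilon J)V_{\rm GLS}^{1/2}$ for some $0\preceq J\preceq I$. Let $f(G)$ be one coordinate of the GLS rollout error. The same coordinate under TD is distributed as $f(G')$, where $G'=G(I+\epsilon J)^{1/2}$.

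Define the norm

$$\|\phi\|_\kappa^2=\sum_j\frac{\kappa^j}{j!}\|\mathbb E\nabla^j\phi(G)\|^2\le\kappa^{\deg\phi}\|\phi\|_{L^2}^2 .$$

The matrix $G'$ is distributed as $G$ plus an independent Gaussian with column covariance $\epsilon J$. Hence $\mathbb E\nabla^jf(G')=\mathbb E\nabla^j(e^{\epsilon\mathcal L_J/2}f)(G)$. The chain rule, (14), and $I+\epsilon J\preceq\kappa I$ give

$$\big(\mathbb Ef(G')^2\big)^{1/2}\le\|e^{\epsilon\mathcal L_J/2}f\|_\kappa\le\sum_{m\le H/2}\epsilon^m\kappa^{H/2-m}\,\frac{\|\mathcal L_J^mf\|_{L^2}}{2^mm!}.$$

By (16), Cauchy–Schwarz, and (8),

$$\mathbb Ef(G')^2\le\sqrt{2H}\sum_{m\le H/2}\Lambda_m^2\binom H{2m}\epsilon^{2m}\kappa^{H-2m}\ \|f\|_{L^2}^2 .$$

The bound $\Lambda_m^2\le4H^24^m$ makes the factor at most $6H^{5/2}(\kappa+2\epsilon)^H$, which is (3). The bound $\Lambda_m^2\le2HN_*$ makes it at most $3H^{3/2}N_*(\kappa+\epsilon)^H$, which is (4). ∎

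**Proof of Corollary 4.2.** If $r=o(H)$, then $\log N_*=o(H)$, so the lower bound in (3) and the upper bound (4) have the same exponential rate. The second claim follows from (3), together with $\kappa+\epsilon\ge e^{2\eta^2}$ and $\kappa+2\epsilon\le e^{3\epsilon}$. ∎

**Proof of Theorem 4.3.** Put $V_t=V_{\rm GLS}+t(V_P-V_{\rm GLS})$ for $t\in[0,1]$. Let $R(t)$ be the second moment of one error coordinate under $V_t$. From (2),

$$0\preceq V_P-V_{\rm GLS}\preceq\epsilon_tV_t,\qquad \epsilon_t=\frac{\epsilon}{1+t\epsilon}.$$

Write this coordinate as a rollout polynomial $f$ with $W=V_t^{1/2}$. The heat equation gives, for some $0\preceq J\preceq I$,

$$R'(t)=\frac{\epsilon_t}2\,\mathbb E\,\mathcal L_J(f^2)=\epsilon_t\,\mathbb E\big[\|(\nabla f)J^{1/2}\|^2+f\,\mathcal L_Jf\big].$$

Use (15) and the constant $\sqrt{2H}$ in Proposition 4.5 to obtain

$$|R'(t)|\le\epsilon_t\big(H+H\sqrt{2H}\big)R(t)\le3H^{3/2}\epsilon_tR(t).$$

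Since $\int_0^1\epsilon_t\,dt=\log\kappa$, Grönwall's inequality proves both bounds. ∎

### A.4 Bounding the reversal

**Proof of (5).** By (1) and (2), the SL coefficient error is distributed as the GLS error plus an independent term $UG(V_{\rm SL}-V_{\rm GLS})^{1/2}$. Conditional on the GLS error, an SL error coordinate is a rollout polynomial $f(G)$, and $f(0)$ is the corresponding GLS coordinate. It therefore suffices to bound $f(0)^2$ by the stated multiples of $\|f\|_{L^2}^2$.

Inverting the heat identity gives

$$f(0)=\sum_{m\le H/2}\frac{(-1)^m}{2^mm!}\,\mathbb E\,\mathcal L^mf(G).\tag{17}$$

By (16), Cauchy–Schwarz, and (8),

$$f(0)^2\le\sqrt{2H}\sum_m4H^24^m\binom H{2m}\|f\|_{L^2}^2\le6H^{5/2}3^H\|f\|_{L^2}^2 .$$

For the second bound, fix $k=2m\ge2$. Let $\bar T$ be the separate row and column symmetrization of $\mathbb E\nabla^kf(G)$. Applying Lemma A.2 at each point and averaging gives $\mathbb E\mathcal L^mf=\operatorname{Tr}\bar T$. The slices are

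$$\bar T_a=(k-1)!\,\mathbb E\,\ell\big((M_Ga)^{\otimes k}\big).$$

By Lemma A.1, $M_Ga=M\tilde a$ for a vector $\tilde a$ with $r$ entries in the complexification of $\mathcal A$. Expanding in the $N_m$ monomials of degree $m$ in $\tilde a$ gives

$$(M_Ga)^{\otimes m}=\sum_{|\mathbf n|=m}\tilde a^{\mathbf n}\,Y_{\mathbf n}.$$

The tensors $Y_{\mathbf n}$ have entries in $s\mathcal A$ and do not depend on $G$. Every column of the $m\,|\,m$ flattening of $\bar T_a$ therefore lies in the complex span of

$$\{\ell(\beta Y_{\mathbf n}):\ \beta\in\mathcal A,\ |\mathbf n|=m\}.$$

By (9), this span has dimension at most $2HN_m$. Lemma A.3(a) now gives

$$|\mathbb E\mathcal L^mf|^2\le2HN_m^2\,\|\mathbb E\nabla^{2m}f\|^2,$$

which also holds for $m=0$. Applying Cauchy–Schwarz to (17), and then (14) and (8), we conclude that

$$f(0)^2\le2HN_*^2\Big(\sum_{m\le H/2}c_m\Big)\sum_m\frac{\|\mathbb E\nabla^{2m}f\|^2}{(2m)!}\le3H^{3/2}N_*^2\,\|f\|_{L^2}^2 .\qquad ∎$$
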